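# Discounted MDPs with Predicted Transition Matrices: A Two-State Impossibility Proof and a Corrected Sample Complexity Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit discounted Markov decision processes (DMDPs) with a generative model and a prediction of the transition matrix. Lyu, Jiang and Cheung [12] state two theorems for this problem. The first says that, despite the prediction, order $(1-\gamma)^{-3}N\epsilon^{-2}\ln(1/\delta)$ samples are necessary with $N$ state-action pairs. We prove it at full strength, with a better constant, using a two-state instance, a counting step and the Cauchy–Schwarz inequality. The second is a sample complexity bound that decreases with the prediction error. It cannot be proved, because it is false: our instance shows that no algorithm attains it. We replace it by a bound with the correct dependence on the prediction error, attained by an algorithm that knows neither that error nor $\epsilon$.

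## 1 Introduction

A DMDP is a tuple $\mathcal M=(\mathcal S,\mathcal A,P,r,\gamma)$. It has a finite state set $\mathcal S$, action sets $\mathcal A=\{\mathcal A_i\}_{i\in\mathcal S}$, and $N$ state-action pairs in total. The rewards $r_{i,a}\in[0,1]$ and the discount factor $\gamma\in(0,1)$ are known. The transition matrix $P$ is accessed through a generative model: a query $(i,a)$ returns an independent draw from the row $P_{i,a}$. We write $H=(1-\gamma)^{-1}$. Without further information, finding an $\epsilon$-optimal policy takes $\tilde\Theta(H^3N\epsilon^{-2})$ samples in the worst case [1, 3, 5].

In [12], the learner also receives a prediction $\hat P$ whose error $\mathrm{Dist}$ is unknown. Theorem 1 of [12] is an impossibility result for this setting. Theorem 2 of [12] asserts that an optimistic mirror descent algorithm, OpPMD, finds an expected $\epsilon$-optimal policy, for $\epsilon\in(0,1)$, with

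$$
\tilde O\Big(\max\big\{H^4|\mathcal S|\epsilon^{-2},\;\; H^4N\min\{1,\mathrm{Dist}^2\}\epsilon^{-2},\;\; H^2N\epsilon^{-1}\big\}\Big) \tag{1}
$$

samples. We ask: *how simply can these statements be established?* The answer differs for the two theorems.

**A simpler impossibility proof.** In Section 3 we obtain Theorem 1 of [12] for its whole parameter range, allowing adaptive sampling and randomized policies. The proof invokes no result from information theory or bandit theory, and no concentration inequality.

**A counterexample to the upper bound.** In Section 4.1 we give instances on which (1) is $\tilde O(N^2)$, while every algorithm needs $\Omega(N^3)$ samples. Thus Theorem 2 of [12] is false.

**A corrected upper bound.** In Sections 4.2–4.4 we show that a different algorithm, given $T$ samples, loses at most $\min\{H^2\mathrm{Dist},\tilde O(\sqrt{H^3N/T})\}$ with high probability.

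All comments on [12] concern the arXiv version of February 2025. We have not examined the text of its ICML 2026 version.

### 1.1 The Prediction $\hat P$

The prediction is an arbitrary transition matrix on $(\mathcal S,\mathcal A)$, fixed before sampling begins. Its error is

$$
\mathrm{Dist}=\mathrm{Dist}(P,\hat P)=\max_{(i,a)}\|P_{i,a}-\hat P_{i,a}\|_1 .
$$

### 1.2 Techniques Overview: Why Do Two States Suffice?

We put $N-1$ actions at a single state and predict that they are identical. In every run of any algorithm, at least half of these actions are both rarely sampled and not favored by the output policy. Hence, when the prediction is exact, some fixed action is neglected in this way with probability at least $1/2$.

We then make that action slightly better. The event that it is neglected depends on only a few of its samples, so Cauchy–Schwarz shows that this event keeps substantial probability. The change to $P$ has size $O(\epsilon/H^2)$ and there are only two states. This is why the same instance contradicts (1).

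### 1.3 Related Work

The closest earlier work is by Feng, Yin and Yang [5]. They prove lower bounds for adaptive policy learning with an approximate model, and show that such a model may save nothing in the worst case. The phenomenon behind our counterexample is therefore theirs. We know of no earlier observation that it contradicts (1). Zurek and Chen [16] prove a lower bound with the sharper factor $\ln(N/\delta)$, but for nonadaptive sampling, so it does not imply Theorem 1 of [12].

The ingredients of our lower bound are classical. A rewarding self-loop that leaks into an absorbing state is the gadget of Azar, Munos and Kappen [3], and a bandit is embedded in a small DMDP in [8]. A reference instance with identical arms is used in [2]. Changing measure on the event that an arm is rarely sampled is used by Mannor and Tsitsiklis [13]. Drawing all samples in advance is described in [9, Section 4.6], and bounding a change of measure by its second moment is standard. Our contribution is the short combination, which Appendix A compares with earlier proofs.

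Our upper bound uses the simulation lemma [7] and a comparison test in the style of Lepski [10]. It also uses the minimax optimality of planning in the empirical model, which is known [1, 11, 15] and holds with a sharper logarithm than ours [16]. For completeness we give a short proof of that fact. It uses the absorbing-state decoupling of [1] and the total variance idea of [3]; a related simplified error decomposition appears in [16].

### 1.4 Notations

We write $[K]=\{1,\dots,K\}$. Inequalities, products, squares and absolute values of vectors are coordinatewise, and a scalar added to a vector is added to every coordinate. The tilde in $\tilde O$ and $\tilde\Theta$ hides factors polylogarithmic in the problem parameters.

## 2 Preliminaries

### 2.1 Value Function and Loss

For a stationary, possibly randomized policy $\pi$, let $v^\pi\in[0,H]^{\mathcal S}$ be its vector of expected discounted rewards. Let $v^*$ be the optimal value vector. The *loss* of $\pi$ is

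$$
\ell(\pi)=\|v^*-v^\pi\|_\infty .
$$

A random policy $\hat\pi$ is *expected $\epsilon$-optimal* for an initial distribution $q$ if $\mathbb E[q^\top(v^*-v^{\hat\pi})]\le\epsilon$. This holds for every $q$ when $\mathbb E\,\ell(\hat\pi)\le\epsilon$.

### 2.2 Bellman Equation

We use the following textbook facts [14]. The vector $v^*$ is the unique fixed point of the Bellman operator

$$
v\mapsto\Big(\max_{a\in\mathcal A_i}\{r_{i,a}+\gamma P_{i,a}v\}\Big)_{i\in\mathcal S},
$$

which is a $\gamma$-contraction in $\|\cdot\|_\infty$. Some deterministic policy attains $v^*$.

For a deterministic policy $\pi$, the subscript $\pi$ selects the rows $(i,\pi(i))$. Then $v^\pi=G_\pi r_\pi$, where $G_\pi=(I-\gamma P_\pi)^{-1}$ is nonnegative and has row sums $H$.

## 3 The Impossibility Result

Algorithms may be randomized and may choose their queries adaptively. We keep the terminology of [12].

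**Definition 1.** An algorithm is *$(\epsilon,\delta)$-smart* on $\mathcal M$ with $T$ samples if the policy $\hat\pi$ that it returns after $T$ queries satisfies $\Pr_{\mathcal M}(\ell(\hat\pi)>\epsilon)<\delta$.

**Theorem 1** (Theorem 1 of [12]). *Let $N\ge6$, $\gamma\in[1/3,1)$, $\epsilon\in(0,H/40]$ and $\delta\in(0,0.24]$. There is an instance $\mathcal M_0$, with $N$ state-action pairs, discount factor $\gamma$ and transition matrix $P_0$, for which the following holds. Suppose that ALG, given $\hat P=P_0$, is $(\epsilon,\delta)$-smart on $\mathcal M_0$ with*

$$
T\le\frac1{300}H^3\Big(\frac N3-1\Big)\epsilon^{-2}\ln\frac1{4.1\delta} \tag{2}
$$

*samples. Then ALG, with the same prediction and the same $T$, is not $(\epsilon,\delta)$-smart on some $\mathcal M'$ that has the same $\mathcal S,\mathcal A,r,\gamma$.*

The statement in [12] refers to a "specific" instance $\mathcal M_0$, which its proof constructs. We have made this quantifier explicit. It cannot mean every instance, since no algorithm fails when each state has a single action.

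Theorem 1 follows from a stronger statement, proved in Appendix B.1.

**Proposition 1.** *Let $N\ge4$, $\gamma\in[1/3,1)$ and $\epsilon\in(0,H/30]$. There are two-state instances $\mathcal M_0,\dots,\mathcal M_{N-1}$ with $N$ state-action pairs that differ only in their transition matrices, with $\mathrm{Dist}(P_a,P_0)=6\epsilon/(\gamma H^2)$ for all $a\ge1$, and with the following property. For every fixed prediction and every algorithm making at most $T$ queries, some $a\ge1$ satisfies*

$$
\Pr\nolimits_{\mathcal M_a}\big(\ell(\hat\pi)>\epsilon\big)\ \ge\ \frac14\exp\Big(-\frac{486\,\epsilon^2\,T}{(N-3)H^3}\Big). \tag{3}
$$

*Proof of Theorem 1.* Condition (2) reads $900\,\epsilon^2T/((N-3)H^3)\le\ln(1/(4.1\delta))$. The right side of (3) is then at least $4.1\delta/4>\delta$. Take $\mathcal M'=\mathcal M_a$. ∎

This argument does not need the hypothesis that ALG is smart on $\mathcal M_0$. The discussion in [12] also suggests a version of Definition 1 in which ALG estimates $v^*$. Appendix B.2 proves Theorem 1 for that version, with the same constants.

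## 4 Using a Black-Box Prediction $\hat P$

Section 4.1 refutes (1). Section 4.2 describes our algorithm, Section 4.3 gives its sample complexity, and Section 4.4 outlines the analysis.

### 4.1 A Counterexample to the Bound (1)

**Theorem 2.** *Let $N\ge4$, $\gamma\in[1/3,1)$ and $\epsilon\in(0,H/240]$. There are a prediction, an initial distribution and $N-1$ two-state instances, each with $N$ state-action pairs and $\mathrm{Dist}=48\epsilon/(\gamma H^2)$, such that every algorithm making at most*

$$
\frac{(N-3)H^3}{50000\,\epsilon^2}
$$

*queries fails to be expected $\epsilon$-optimal on one of them. This holds even if the algorithm is told $\epsilon$ and $\mathrm{Dist}$.*

Theorem 2 is proved in Appendix C.1. To compare it with (1), take $\gamma=1/2$, $N\ge120$ and $\epsilon=1/N$. Then $|\mathcal S|=2$ and $\mathrm{Dist}=24/N$, so (1) equals

$$
\tilde O\big(\max\{32N^2,\ 9216N,\ 4N^2\}\big)=\tilde O(N^2).
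$$

Theorem 2 shows that more than $(N-3)N^2/6250$ samples are required. **Hence Theorem 2 of [12] is false, and no other algorithm attains (1) on all instances.**

The hard instances differ only by a relabeling of actions, and OpPMD treats actions symmetrically. It therefore fails on each of them, at every budget up to this threshold. Appendix A.2 locates the error in its analysis.

### 4.2 Algorithm Description

The algorithm keeps the policy suggested by the prediction unless the data show that this policy is poor.

> **Algorithm 1 (Plan and Check).** Input: a budget $T\ge1$, a level $\delta\in(0,1]$, and $\hat P$.
>
> 1. Compute a deterministic optimal policy $\pi_0$ for $\hat P$. If $T<N$, return $\pi_0$.
> 2. Query every pair $n=\lfloor T/N\rfloor$ times, and form the empirical transition matrix $\bar P$.
> 3. Under $\bar P$, compute the optimal value $w$, a deterministic optimal policy $\bar\pi$, and the value $u$ of $\pi_0$.
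> 4. Set $L=\ln(4T/\delta)$ and $\beta=4\sqrt{H^3L/n}$. Return $\pi_0$ if $\|w-u\|_\infty\le4\beta$, and $\bar\pi$ otherwise.

### 4.3 Sample Complexity

**Theorem 3.** *For every DMDP and every prediction, with probability at least $1-\delta$, the output $\hat\pi$ of Algorithm 1 satisfies*

$$
\ell(\hat\pi)\le\min\Big\{\gamma H^2\,\mathrm{Dist},\ \ 34\sqrt{H^3N\ln(4T/\delta)/T}\Big\}. \tag{4}
$$

*With $\delta=1/T$ and any $\epsilon\in(0,1)$, the output is expected $\epsilon$-optimal for every initial distribution once $T$ is at least*

$$
\begin{cases}
2H/\epsilon & \text{if } \mathrm{Dist}\le\epsilon/(2H^2),\\[2pt]
\tilde O(H^3N\epsilon^{-2}) & \text{in all cases.}
\end{cases}
$$

Theorem 3 is proved in Appendix C.3. We note two consequences.

First, Algorithm 1 attains the rate (1) whenever $\mathrm{Dist}\le\epsilon/(2H^2)$, or $\mathrm{Dist}^2\ge1/H$, or $|\mathcal S|\ge N/H$. In the last two cases, the maximum in (1) is at least $H^3N\epsilon^{-2}$.

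Second, the dependence on the prediction error is a threshold. Take parameters covered by both Theorems 2 and 3, and consider all instances and predictions with $\mathrm{Dist}\le D$. If $D\le\epsilon/(2H^2)$, a budget independent of $N$ suffices. If $D\ge144\epsilon/H^2$, the worst-case sample complexity is $\tilde\Theta(H^3N\epsilon^{-2})$, as it is without a prediction.

### 4.4 Outline of the Proof for Theorem 3

The analysis rests on two lemmas, proved in Appendix C.2. The first bounds the cost of planning with a wrong transition matrix.

**Lemma 1.** *Let $P'$ be a transition matrix with optimal value $w$ and deterministic optimal policy $\pi'$. Put $e=\gamma(P'-P)w$ and $\rho=\max_\pi\|G_\pi|e_\pi|\|_\infty$, where $\pi$ ranges over deterministic policies. Then*

$$
w-\rho\le v^{\pi'}\le v^*\le w+\rho .
$$

With $P'=\hat P$, it gives the first term of (4). With $P'=\bar P$, it leads to the second lemma.

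**Lemma 2.** *Suppose $T\ge N$. With probability at least $1-\delta/2$, the quantities in Algorithm 1 satisfy*

$$
w-\beta\le v^{\bar\pi}\le v^*\le w+\beta .
$$

Lemma 2 also applies to the DMDP whose only policy is $\pi_0$. Thus $\|w-u\|_\infty$ estimates $\ell(\pi_0)$ to within $2\beta$, and the test discards $\pi_0$ only when $\bar\pi$ has smaller loss.

## A Further Discussion of Existing Works

### A.1 Comparing with Earlier Lower Bound Proofs

The proof in [12] uses a three-layer instance with $\Theta(N)$ states. It imports the Bretagnolle–Huber inequality and the divergence decomposition for adaptive sampling, and then estimates a Bernoulli KL divergence by expanding logarithms. The likelihood-ratio method of [3, 13], on which [5] builds, restricts to a concentration event and bounds the likelihood ratio pointwise there. In Appendix B.1, one exactly computed second moment replaces these steps.

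Our proof also closes a gap. The argument in [12] treats $v^{\hat\pi}$ as the same vector under both models, although the value of a policy depends on the model. We work with an event defined by the output policy itself.

### A.2 Where the Analysis of OpPMD Fails

The proof of Lemma 3 in [12] uses that the error of the dual gradient estimate $\tilde g_t^\mu$ has mean zero given the past. This holds for the estimator of Jin and Sidford [6], which uses a fresh sample at each step.

In OpPMD, however, $\tilde g_t^\mu$ averages $t$ samples, and $t-1$ of them belong to the past. The conditional mean of its error is $(t-1)/t$ times the error of the average over those old samples. This is generally nonzero and correlated with the iterate $\mu_t$, so the corresponding term cannot be dropped.

The proof also applies a bound derived for a fixed comparator to a maximizer that depends on the data. Our Theorem 2 does not rely on either diagnosis.

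## B Proofs for Section 3

### B.1 Proof for Proposition 1

Put $K=N-1$, $c=(1-\gamma)/\gamma$ and $d=3\epsilon/H$. The hypotheses give $c\le\min\{2,3/H\}$ and $d\le1/10$.

**The instances.** State $0$ is absorbing, with one action and reward $0$. State $1$ has $K$ actions. Action $b$ earns reward $1$, moves to state $0$ with probability $cy_b$, and otherwise stays at state $1$.

In $\mathcal M_0$, every $y_b$ equals $\frac16+d$. The instance $\mathcal M_a$ differs only in that $y_a=\frac16$. All the probabilities $cy_b$ lie in $(0,1)$, and $\mathrm{Dist}(P_a,P_0)=2cd=6\epsilon/(\gamma H^2)$. We write $\Pr_a$ and $\mathbb E_a$ for probability and expectation under $\mathcal M_a$.

A policy is a distribution $\pi$ on $[K]$. With $y_\pi=\sum_b\pi(b)y_b$, the equation $v_1^\pi=1+\gamma(1-cy_\pi)v_1^\pi$ gives

$$
v_1^\pi=\frac H{1+y_\pi}. \tag{5}
$$

In $\mathcal M_a$, a policy with $\pi(a)\le\frac12$ has $\frac d2\le y_\pi-\frac16\le\frac1{10}$. Therefore

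$$
\ell(\pi)=\frac{H\,(y_\pi-\frac16)}{\frac76\,(1+y_\pi)}\ \ge\ \frac{Hd/2}{\frac76\cdot\frac{19}{15}}=\frac{135}{133}\,\epsilon>\epsilon. \tag{6}
$$

**Counting.** Let $n_a$ be the number of queries to action $a$ at state $1$. Set $m=\lfloor 2T/(K-2)\rfloor$ and

$$
F_a=\{n_a\le m\ \text{ and }\ \hat\pi(a)\le\tfrac12\}.
$$

In every run, at most $(K-2)/2$ actions have $n_a>m$, and at most one has $\hat\pi(a)>\frac12$. So at least $K/2$ of the events $F_a$ occur. Taking expectations, we can fix an $a$ with $\Pr_0(F_a)\ge\frac12$.

**Cauchy–Schwarz.** Draw in advance the algorithm's random seed and, for each action, an infinite list of independent outcomes. The $k$-th query to an action reads the $k$-th entry of its list.

The event $F_a$ is determined by the seed, the other lists, and the first $m$ entries of list $a$. Indeed, we can run the algorithm until it either stops or requests entry $m+1$ of that list.

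The laws of these data under $\mathcal M_0$ and $\mathcal M_a$ differ only in $m$ independent Bernoulli variables. Their mean is $x_0=c(\frac16+d)$ under $\mathcal M_0$ and $x=c/6\le\frac13$ under $\mathcal M_a$. Hence the likelihood ratio $\Lambda=\mathrm d\Pr_0/\mathrm d\Pr_a$ of these data satisfies

$$
\mathbb E_a\Lambda^2=\Big(\frac{x_0^2}{x}+\frac{(1-x_0)^2}{1-x}\Big)^m=\Big(1+\frac{(x_0-x)^2}{x(1-x)}\Big)^m\le\exp(9cd^2m).
$$

By Cauchy–Schwarz,

$$
\tfrac14\le\Pr\nolimits_0(F_a)^2=\big(\mathbb E_a[\Lambda\mathbf 1_{F_a}]\big)^2\le\exp(9cd^2m)\,\Pr\nolimits_a(F_a). \tag{7}
$$

Finally, $9cd^2\le243\epsilon^2/H^3$ and $m\le2T/(N-3)$. By (6), the event $F_a$ implies $\ell(\hat\pi)>\epsilon$ in $\mathcal M_a$. This proves (3). ∎

### B.2 Two Variants

**Value estimation.** Suppose that ALG returns a vector $\hat v$, and that smartness means $\Pr(\|\hat v-v^*\|_\infty>\epsilon)<\delta$. Assume the hypotheses of Theorem 1, and use the same instances with $d=2.9\epsilon/H\le0.0725$. Since $\frac76(\frac76+d)<1.45$, formula (5) shows that the optimal values of $\mathcal M_0$ and $\mathcal M_a$ differ by more than $2\epsilon$.

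Set $m=\lfloor T/(0.26K)\rfloor$. In every run at most $0.26K$ actions have $n_a>m$, so some $a$ has $\Pr_0(n_a>m)\le0.26$. Redefine

$$
F_a=\{n_a\le m\ \text{ and }\ \|\hat v-v^*_{\mathcal M_0}\|_\infty\le\epsilon\}.
$$

Smartness on $\mathcal M_0$ gives $\Pr_0(F_a)\ge1-0.26-0.24=\frac12$, so (7) applies. By (2), its exponent is at most $874\epsilon^2T/(KH^3)\le\ln(1/(4.1\delta))$. Thus $\Pr_a(F_a)>\delta$. On $F_a$, the estimate has error greater than $\epsilon$ in $\mathcal M_a$, so ALG is not smart there.

**More states.** Add isolated absorbing states with one action and reward $0$. The proof in B.1 then applies with $K=N-|\mathcal S|+1$. So (3) holds for any $2\le|\mathcal S|\le N-2$, with $N-|\mathcal S|-1$ in place of $N-3$.

## C Proofs for Section 4

### C.1 Proof for Theorem 2

Apply Proposition 1 with accuracy $8\epsilon$ and prediction $P_0$. Each $\mathcal M_a$ with $a\ge1$ then has $\mathrm{Dist}=48\epsilon/(\gamma H^2)$. Let $q$ be the point mass at state $1$. State $0$ has value $0$ under every policy, so $q^\top(v^*-v^{\hat\pi})=\ell(\hat\pi)$.

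Since $486\cdot64/50000<\ln2$, inequality (3) gives an $a$ with $\Pr_a(\ell(\hat\pi)>8\epsilon)>\frac18$. Hence $\mathbb E_a\,\ell(\hat\pi)>\epsilon$. The values of $\epsilon$ and $\mathrm{Dist}$ are the same for all these instances, so they may be built into the algorithm. ∎

### C.2 Proofs for Lemmas 1 and 2

*Proof of Lemma 1.* For every deterministic $\pi$, the Bellman equation for $P'$ gives

$$
(I-\gamma P_\pi)w\ge r_\pi+e_\pi, \tag{8}
$$

with equality for $\pi=\pi'$. Multiply by $G_\pi\ge0$. Taking $\pi$ optimal for $P$ gives $w\ge v^*-\rho$. Taking $\pi=\pi'$ gives $w\le v^{\pi'}+\rho$. ∎

For Lemma 2 we use Bernstein's inequality [4, Chapter 2] in the following form. Take $n$ i.i.d. variables in $[0,H]$ with standard deviation $s$. With probability at least $1-2\exp(-L)$, their average is within $s\sqrt{2L/n}+2HL/(3n)$ of their mean.

*Proof of Lemma 2.* Put $\alpha=L/n$ and $t=\sqrt{\alpha H}$, so that $\beta=4tH$. If $t>\frac14$, then $\beta>H$ and the claim is trivial. Assume $t\le\frac14$, and define $e$ and $\rho$ as in Lemma 1 with $P'=\bar P$. It suffices to show $\rho\le\beta$.

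**Concentration.** For a state $i$ and $z\in[0,H]$, replace coordinate $i$ of the Bellman operator of $\bar P$ by the constant $z$. The result is a contraction of $[0,H]^{\mathcal S}$. Its fixed point $w^{i,z}$ is independent of the samples drawn at state $i$. Moreover,

$$
\|w-w^{i,z}\|_\infty\le\max\{|w_i-z|,\ \gamma\|w-w^{i,z}\|_\infty\},
$$

so $\|w-w^{i,z}\|_\infty\le|w_i-z|$.

Apply Bernstein's inequality to $(\bar P_{i,a}-P_{i,a})w^{i,z}$, conditionally on the samples at the other states. Do this for every pair $(i,a)$ and every $z\in\{(k-\frac12)H/n:k\in[n]\}$. All these bounds hold with probability at least $1-2Nn\exp(-L)\ge1-\delta/2$.

On that event, choose for each $i$ the grid point $z$ nearest to $w_i$. Replacing $w^{i,z}$ by $w$ changes the deviation by at most $H/n$, and the standard deviation by at most $H/(2n)$. Since $L\ge1$, each change costs at most $\alpha H$ in the bound. Thus

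$$
|e|\le\sqrt{2\alpha}\,\sigma+3\alpha H,\qquad\text{where }\ \sigma=\gamma\sqrt{Pw^2-(Pw)^2}. \tag{9}
$$

**Variance.** Fix a deterministic $\pi$ and put $b=(I-\gamma P_\pi)w$. By (8), $b+|e_\pi|\ge0$. Also $0\le w+\gamma P_\pi w\le2H$. Therefore

$$
\sigma_\pi^2\le\gamma P_\pi w^2-w^2+b\,(w+\gamma P_\pi w)\le-(I-\gamma P_\pi)w^2+2H\,(b+|e_\pi|).
$$

Multiplying by $G_\pi$ and using $2Hw-w^2\le H^2$, we get

$$
G_\pi\sigma_\pi^2\le-w^2+2Hw+2H\rho\le(H+\rho)^2 .
$$

The rows of $G_\pi$ sum to $H$, so Cauchy–Schwarz gives $G_\pi\sigma_\pi\le\sqrt H\,(H+\rho)$. Combining this with (9) and maximizing over $\pi$,

$$
\rho\le\sqrt2\,t\,(H+\rho)+3t^2H\le\tfrac94tH+\tfrac38\rho .
$$

Hence $\rho\le\frac{18}5tH\le\beta$. ∎

### C.3 Proof for Theorem 3

Each row of $\hat P-P$ sums to zero. So for $x\in[0,H]^{\mathcal S}$,

$$
|(\hat P-P)x|=|(\hat P-P)(x-H/2)|\le H\,\mathrm{Dist}/2 .
$$

Lemma 1 with $P'=\hat P$ now gives $\ell(\pi_0)\le2\rho\le\gamma H^2\mathrm{Dist}$. If $T<N$, the second term of (4) exceeds $H$, so (4) holds.

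Suppose $T\ge N$. Apply Lemma 2 to the full DMDP, and also to its restriction to the actions $\pi_0(i)$, with the same $n$ and $L$. The proof of the lemma covers this restriction, because $\pi_0$ is fixed before sampling and the restriction has at most $N$ pairs. With probability at least $1-\delta$,

$$
\|w-v^*\|_\infty\le\beta,\qquad \|u-v^{\pi_0}\|_\infty\le\beta,\qquad \ell(\bar\pi)\le2\beta .
$$

If the algorithm returns $\pi_0$, then $\ell(\pi_0)\le6\beta$. If it returns $\bar\pi$, then $\ell(\pi_0)>2\beta\ge\ell(\bar\pi)$. In both cases $\ell(\hat\pi)\le\min\{\ell(\pi_0),6\beta\}$. Since $n\ge T/(2N)$ and $24\sqrt2<34$, this proves (4).

Finally, the loss never exceeds $H$. Taking $\delta=1/T$ gives

$$
\mathbb E\,\ell(\hat\pi)\le\min\Big\{\gamma H^2\mathrm{Dist},\ 34\sqrt{H^3N\ln(4T^2)/T}\Big\}+\frac HT .
$$

Under either budget in the theorem, each of the two summands is at most $\epsilon/2$. ∎
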